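# Empirical Quantizer Design from Unpaired Samples in the Presence of Unknown Source Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—A vector quantizer is to be designed for a bounded source in $\mathbb R^k$ observed in independent additive noise. Neither distribution is known, and the training data consist of $m$ clean vectors and $m$ unrelated noisy vectors. In general, the noise density cannot be estimated from such data at any polynomial rate. It is shown that the optimal quantizer can nevertheless be learned at a polynomial rate, with no further condition on the source. For noise of amplitude $L$ and Sobolev smoothness $\beta$, the minimax excess distortion has the exact order $(L^{k+1}/m)^{\beta/(2\beta+k)}$. This holds uniformly in the number $N\ge2$ of levels, including unquantized denoising. For Gaussian-like noise the rate $m^{-1/2}$ is attained up to a logarithmic factor. If the clean and noisy vectors come in matched pairs, the exact order for fixed $N$ is $m^{-1/2}+(L^k/m)^{2\beta/(3\beta+2k)}$.**

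***Index Terms*—Empirical vector quantizer design, noisy sources, unpaired training sets, minimax rates, deconvolution.**

## I. Introduction

The statistical cost of designing a quantizer from clean training data is now well understood. Empirical distortion minimization is consistent [2], and the minimax excess distortion for bounded sources has order $m^{-1/2}$ in the training set size $m$ [3], [4]. The dependence on dimension and codebook size is treated in [5].

When the encoder sees only a noisy version $Y$ of the source $X$, an optimal system quantizes the conditional mean of $X$ given $Y$ [6], [7]. Linder, Lugosi, and Zeger [1] studied how to learn such a system from two kinds of training set. For noisy training vectors they proved consistency by deconvolving the source density. For clean training vectors they obtained the rate $O(\sqrt{\log m/m})$ under boundedness conditions on the noise. Both methods require the noise distribution to be known exactly.

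We ask whether a designer who has *both* training sets can do without that knowledge. The two sets are recorded separately, so no noisy vector comes with its clean original. Data of this kind are used in image restoration [8], [9], but we know of no convergence rate for the resulting distortion with an arbitrary bounded source.

The direct approach is to recover the noise density by deconvolution. Its accuracy depends on the decay of the characteristic function that is divided out [10], here that of the source, and can be worse than every power of $m$. Related problems with unlinked samples inherit these slow rates [11], [12]. Other treatments of unknown noise use dependence between source coordinates [13] or repeated measurements [14]. For *known* noise, empirical Bayes methods estimate the conditional mean without deconvolution [15], [16], and Raphan and Simoncelli [17] express it through the logarithmic derivative of the noise characteristic function.

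Our design starts from the identity in [17], with the roles of source and noise exchanged. The difficulty is that the source characteristic function is unknown, may be extremely small, and may vanish at unknown places. Belomestny and Goldenshluger [18] deal with known, periodically placed zeros in deconvolution by moving into the complex plane. We average over small complex discs, which requires no information about the zeros.

The table gives the minimax excess distortions proved below, up to constant factors. Here $N\ge 2$ is the number of levels, and $N=\infty$ means denoising without quantization. The last entry is a regression rate of a familiar type, included for comparison.

| Training data | Fixed finite $N$ | $N=\infty$ |
|---|---|---|
| Unpaired | $(L^{k+1}/m)^{\frac{\beta}{2\beta+k}}$ | $(L^{k+1}/m)^{\frac{\beta}{2\beta+k}}$ |
| Paired | $m^{-1/2}+(L^{k}/m)^{\frac{2\beta}{3\beta+2k}}$ | $(L^{k}/m)^{\frac{\beta}{\beta+k}}$ |

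The unpaired exponent is the usual one for estimating a $\beta$-smooth density from *direct* observations. The ill-posedness of deconvolution therefore costs nothing in the dependence on $m$, not even a logarithm.

Section II contains the definitions. In Section III, Theorem 1 bounds the distortion of the unpaired design, and two corollaries give its rates. Theorem 2 in Section IV is the matching lower bound. Section V treats paired data in Theorem 3. Its upper bound uses the margin technique of Mammen and Tsybakov [19]. Margin conditions are usually assumed, in quantization as well [20], but the one needed here follows from optimality alone.

## II. Preliminaries

### A. Quantizers for Noisy Sources

Let $X$ have an arbitrary distribution $\mu$ on the closed unit ball $S\subset\mathbb R^k$. Let $Y=X+\nu$, where $\nu$ is independent of $X$ and has density $h$. An *$N$-level quantizer* is a measurable map $Q:\mathbb R^k\to\mathbb R^k$ with at most $N$ values. For $N=\infty$ every measurable map is allowed. Write

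$$D(Q)=\boldsymbol E\|X-Q(Y)\|^2,\qquad D_N^*=\min_Q D(Q),\qquad r(Q)=D(Q)-D_N^*.$$

The minimum is attained by an $S$-valued quantizer [1], [2]. With $M(y)=\boldsymbol E[X\mid Y=y]$,

$$D(Q)=D_\infty^*+\boldsymbol E\|M(Y)-Q(Y)\|^2.\tag{1}$$

Define

$$g(y)=\int h(y-x)\,\mu(dx),\qquad G(y)=\int x\,h(y-x)\,\mu(dx)=M(y)g(y).$$

Then $\|G\|\le g$ and $D(Q)=\boldsymbol E\|X\|^2+J(Q)$, where

$$J(Q)=\int\bigl(\|Q(y)\|^2g(y)-2Q(y)\cdot G(y)\bigr)\,dy.\tag{2}$$

Let $J'$ be obtained by substituting any integrable pair $(g',G')$ in (2). It has a minimizer $Q'$ among $S$-valued $N$-level quantizers. Indeed, one minimizes the integrand pointwise for each codebook, and the result is continuous on the compact set of codebooks. For $N=\infty$ one minimizes pointwise over $S$. Since $r(Q')\le2\sup_Q|J(Q)-J'(Q)|$, with the supremum over $S$-valued maps,

$$r(Q')\le2\int\bigl(|g-g'|+2\|G-G'\|\bigr).\tag{3}$$

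### B. Training Data and Noise Classes

The training data are $X_1,\dots,X_m$ and $Y_1,\dots,Y_m$. They are *unpaired* if all $2m$ vectors are independent, with $X_l$ distributed as $X$ and $Y_l$ as $Y$. They are *paired* if the $(X_l,Y_l)$ are independent copies of $(X,Y)$.

Let $\phi$, $\zeta$, and $\psi=\phi\zeta$ be the characteristic functions of $X$, $\nu$, and $Y$. For a nondecreasing weight $\omega:[0,\infty)\to[1,\infty)$, put

$$\|h\|_\omega^2=(2\pi)^{-k}\int\omega(\|t\|)^2|\zeta(t)|^2\,dt.$$

For $\omega(s)=(1+s)^\beta$ with $\beta>0$, this is the Sobolev norm $\|h\|_{H^\beta}$. For $L\ge1$, let $\mathcal H(\beta,A,L)$ be the class of densities supported in $[-L,L]^k$ such that

$$\|h\|_{H^\beta}\le AL^{-k/2}.$$

The factor $L^{-k/2}$ is the order of the $L_2$ norm of a density spread over this cube. The minimax excess distortion is

$$\inf_{Q_m}\ \sup_{\mu}\ \sup_{h\in\mathcal H(\beta,A,L)}\boldsymbol E\,r(Q_m),$$

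where the infimum is over all rules for designing an $N$-level quantizer from the data. We denote it by $\Delta_m^{u}$ for unpaired data and by $\Delta_m^{p}$ for paired data.

Membership in $\mathcal H$ will be checked as follows. Suppose $f$ is smooth and supported in $[-L,L]^k$, and its derivatives of each order $0\le j\le\lceil\beta\rceil$ are bounded by $c_0T^j$, where $T\ge1$. Plancherel's identity and Hölder's inequality then give

$$\|f\|_{H^\beta}\le C(k,\beta)\,c_0T^\beta L^{k/2}.\tag{4}$$

### C. The Noise Cannot Be Learned at a Polynomial Rate

Fix $L$ and let $\mu$ have an infinitely differentiable density. Take $h_\pm(y)=h_0(y)(1\pm T^{-\beta}\sin Ty_1)$, where $h_0$ is a smooth even density supported in $[-L,L]^k$. By (4), both densities lie in $\mathcal H$ for a fixed large $A$. Their $L_1$ distance has order $T^{-\beta}$.

Integration by parts shows that the corresponding densities of $Y$ are at $L_1$ distance $O(T^{-s})$ for every $s$. Taking $T=m^\epsilon$, with any $\epsilon>0$, makes the two cases asymptotically indistinguishable from unpaired data. Thus neither $h$ nor the joint distribution of $(X,Y)$ can be estimated in total variation at a uniform polynomial rate.

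## III. Empirical Design from Unpaired Samples

Assume that for some $0<\rho\le1$,

$$\boldsymbol E\,e^{2\rho|\nu_j|}\le K,\qquad j=1,\dots,k.\tag{5}$$

Let $e_j$ be the $j$th coordinate vector. For real $t$, the function $w\mapsto\zeta(t+we_j)$ is analytic on $|\Im w|<2\rho$. The empirical characteristic functions

$$\phi_m(z)=\frac1m\sum_{l=1}^me^{iz\cdot X_l},\qquad\psi_m(z)=\frac1m\sum_{l=1}^me^{iz\cdot Y_l}$$

are entire, and $|\phi_m(t+we_j)|\le e^{|\Im w|}$.

By (3), it is enough to estimate $g$ and $G$. The Fourier transform of the $j$th component of $G$ is

$$\Gamma_j=-i\,(\partial_j\phi)\,\zeta,$$

which equals $-i(\partial_j\phi/\phi)\psi$ wherever $\phi\ne0$. The poles of a logarithmic derivative are simple, so they are integrable with respect to area. Whenever $\phi_m$ does not vanish identically on the complex line $t+\mathbb Ce_j$, we may therefore define

$$(\mathcal S_jF)(t)=\frac1{\pi\rho^2}\int_{|w|\le\rho}\frac{\partial_j\phi_m(t+we_j)}{\phi_m(t+we_j)}\,F(t+we_j)\,d^2w,$$

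where $d^2w$ is area measure. The mean value property gives the exact identity

$$\mathcal S_j(\phi_m\zeta)(t)=\partial_j\phi_m(t)\,\zeta(t).\tag{6}$$

The design has parameters $\rho$, $\omega$, $L\ge1$, and $T\ge1$, and consists of three steps.

i) For each $j$, select the frequencies

$$B_j=\Bigl\{t:\ \|t\|\le T,\ \ \max_{|w|\le1}|\phi_m(t+we_j)|\ge\frac{\omega(\|t\|)}{\omega(T)}\Bigr\}.$$

Put $\hat\Gamma_j=-i\,\mathcal S_j\psi_m$ on $B_j$, and $\hat\Gamma_j=0$ elsewhere.

ii) On the cube $\Lambda=[-L-1,L+1]^k$, let $\hat G_j$ and $\hat g$ be the real parts of the inverse Fourier transforms of $\hat\Gamma_j$ and $\psi_m1_{\{\|t\|\le T\}}$. Set both to zero outside $\Lambda$.

iii) Substitute $(\hat g,\hat G)$ in (2), and let $Q_m^*$ be a minimizer among $S$-valued $N$-level quantizers.

*Theorem 1:* Let the source be supported in $S$, and let the noise satisfy (5) and $\|h\|_\omega<\infty$. For every $N\le\infty$, the quantizer designed from unpaired data by steps i)–iii) satisfies

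$$\boldsymbol E\,r(Q_m^*)\le CL^{k/2}\left(\sqrt{\frac{KV}{\rho m}}+\frac{\|h\|_\omega}{\omega(T)}\right)+6\,\boldsymbol P\{\nu\notin[-L,L]^k\}.$$

Here $C$ depends only on $k$, and $V=\int\ell(t)^2dt$, where

$$\ell(t)=\left(1+\log\frac{\omega(T)}{\omega((\|t\|-1)^+)}\right)1_{\{\|t\|\le T+1\}}.$$

The bound involves neither the source distribution nor $N$. We record two consequences before giving the proof.

*Corollary 1:* If $m\ge L^{k+1}$, then for every $N\le\infty$,

$$\Delta_m^u\le C(k,\beta,A)\left(\frac{L^{k+1}}m\right)^{\beta/(2\beta+k)}.$$

*Proof:* Take $\omega(s)=(1+s)^\beta$, $\rho=1/L$, and $K=e^2$. Then

$$V\le\int_{\|t\|\le T+1}\Bigl(1+\beta\log\frac{T+1}{\|t\|}\Bigr)^2dt\le C(k,\beta)\,T^k.$$

Theorem 1 gives the bound $C\bigl(\sqrt{L^{k+1}T^k/m}+AT^{-\beta}\bigr)$. Choose $T=(m/L^{k+1})^{1/(2\beta+k)}$. □

*Corollary 2:* Fix $\rho,K,c_0,\gamma>0$ with $\rho\le1$. There is a design such that, uniformly over all sources in $S$ and all noises satisfying (5) and $|\zeta(t)|\le Ke^{-c_0\|t\|^\gamma}$,

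$$\boldsymbol E\,r(Q_m^*)=O\left(\frac{(\log m)^{1+k/2+k/(2\gamma)}}{\sqrt m}\right).$$

*Proof:* Take $\omega(s)=e^{c_0s^\gamma/2}$, $T=(c_0^{-1}\log m)^{1/\gamma}$, and $L=(\log m)/(4\rho)$. Then $\omega(T)=\sqrt m$, the norm $\|h\|_\omega$ is uniformly bounded, and $V=O(T^k\log^2m)$. By Markov's inequality, the tail probability is at most $kK/\sqrt m$. □

The case $\gamma=2$ covers a nondegenerate Gaussian noise plus any unknown independent disturbance with an exponential moment.

The proof of Theorem 1 uses the next lemma, which is proved in the Appendix. It shows that a small characteristic function affects the variance only through its logarithm.

*Lemma 1:* Let $f$ be entire, with $|f(w)|\le e^{|\Im w|}$ and $\max_{|w|\le1}|f(w)|\ge e^{-R}$ for some $R\ge0$. For $0<\rho\le1$ and real $s$, let $a(s)$ be the area average of $|f'/f|$ over the disc of radius $\rho$ centered at $s$. Then, for an absolute constant $C$,

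$$\int_{-1}^1a(s)^2\,ds\le\frac{C(1+R)^2}{\rho}.$$

*Proof of Theorem 1:* By (6),

$$i(\hat\Gamma_j-\Gamma_j)=1_{B_j}\mathcal S_j(\psi_m-\phi_m\zeta)-1_{B_j^c}(\partial_j\phi_m)\zeta+(\partial_j\phi_m-\partial_j\phi)\zeta.\tag{7}$$

We show that each term has expected squared $L_2$ norm at most $C\epsilon^2$, where

$$\epsilon^2=\frac{KV}{\rho m}+\frac{\|h\|_\omega^2}{\omega(T)^2}.$$

Note that $K/\rho\ge1$ and that $V$ is at least the volume of $\{\|t\|\le T\}$.

For the third term, $\boldsymbol E|\partial_j\phi_m(t)-\partial_j\phi(t)|^2\le1/m$. The required bound follows by using $|\zeta|\le1$ for $\|t\|\le T$, and $\omega(\|t\|)\ge\omega(T)$ for $\|t\|>T$.

For the second term it suffices to show that $|\partial_j\phi_m(t)|\le\omega(\|t\|)/\omega(T)$ outside $B_j$. If $\|t\|>T$, this holds because $|\partial_j\phi_m(t)|\le1$. If $\|t\|\le T$, it follows from Cauchy's estimate and the definition of $B_j$.

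For the first term, let $a_j(t)$ be the area average of $|\partial_j\phi_m/\phi_m|(t+we_j)$ over $|w|\le\rho$. Divide each real line parallel to $e_j$ into unit segments $I=\{u+se_j:0\le s<1\}$ with $u_j\in\mathbb Z$.

Suppose $I$ contains a point $t_0\in B_j$. Lemma 1 applies to $f(w)=\phi_m(t_0+we_j)$ with $R=\log(\omega(T)/\omega(\|t_0\|))$. Moreover, $1+R\le\ell(t)$ for every $t\in I$. Hence, for every segment and every realization of the clean sample,

$$\int_{I\cap B_j}a_j^2\le\frac C\rho\int_I\ell^2.\tag{8}$$

Now write $\psi_m-\phi_m\zeta=(\psi_m-\psi)+(\phi-\phi_m)\zeta$. For $|w|\le\rho$,

$$\boldsymbol E|(\psi_m-\psi)(t+we_j)|^2\le\frac{\boldsymbol Ee^{2\rho|Y\cdot e_j|}}m\le\frac{e^2K}m.$$

The two samples are independent, so Minkowski's integral inequality gives, for $t\in B_j$,

$$\boldsymbol E\bigl[|\mathcal S_j(\psi_m-\psi)(t)|^2\,\big|\,X_1,\dots,X_m\bigr]\le\frac{e^2K}m\,a_j(t)^2.\tag{9}$$

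For the other part, let $\Xi_I=\max_{|w|\le2}|(\phi_m-\phi)(u+we_j)|$. By Cauchy's formula, $\Xi_I$ is at most three times the average of the same modulus over $|w|=3$. Thus $\boldsymbol E\,\Xi_I^2\le9e^6/m$. Also, (5) gives $|\zeta(t+we_j)|\le\sqrt K$ for $|w|\le\rho$. Therefore

$$|\mathcal S_j((\phi-\phi_m)\zeta)(t)|^2\le K\,\Xi_I^2\,a_j(t)^2,\qquad t\in I\cap B_j.\tag{10}$$

The right side of (8) is not random. Combining (8)–(10) yields

$$\boldsymbol E\int_{I\cap B_j}|\mathcal S_j(\psi_m-\phi_m\zeta)|^2\le\frac{CK}{\rho m}\int_I\ell^2.$$

Summing over the segments and integrating over the other $k-1$ coordinates gives the bound $CKV/(\rho m)$ for the first term of (7).

The argument used for the third term also gives $\boldsymbol E\int|\psi_m1_{\{\|t\|\le T\}}-\psi|^2\le C\epsilon^2$. By Plancherel's identity and the Cauchy–Schwarz inequality,

$$\boldsymbol E\int_\Lambda\bigl(|\hat g-g|+2\|\hat G-G\|\bigr)\le CL^{k/2}\epsilon.$$

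The corresponding integral over $\Lambda^c$ is at most $3\boldsymbol P\{Y\notin\Lambda\}\le3\boldsymbol P\{\nu\notin[-L,L]^k\}$. The theorem follows from (3). □

*Remark:* Theorem 1 remains valid if the index is sent over a known discrete noisy channel, with $D_N^*$ the optimum for that channel. One replaces $Q(y)$ and $\|Q(y)\|^2$ in (2) by their expectations over the channel, and (3) is unchanged.

## IV. A Lower Bound for Unpaired Samples

Corollary 1 cannot be improved in either $m$ or $L$.

*Theorem 2:* There are $A_0,c>0$, depending only on $k$ and $\beta$, such that for $A\ge A_0$, $m\ge L^{k+1}$, and $2\le N\le\infty$,

$$\Delta_m^u\ge c\left(\frac{L^{k+1}}m\right)^{\beta/(2\beta+k)}.$$

The bound holds even for a known source with two values.

We use Assouad's lemma [22] in the following form. Let $P_\sigma$ be distributions of one observation, indexed by sign vectors $\sigma=(\sigma_s)$. Suppose $\chi^2(P_\sigma\|P_{\sigma'})\le1/(2m)$ whenever $\sigma$ and $\sigma'$ differ in one place. Let nonnegative losses satisfy $\lambda_s(Q,1)+\lambda_s(Q,-1)\ge\pi_s$ for every $Q$. Then every rule based on $m$ independent observations satisfies

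$$\max_\sigma\boldsymbol E_\sigma\sum_s\lambda_s(Q_m,\sigma_s)\ge\frac14\sum_s\pi_s.\tag{11}$$

This follows by averaging over $\sigma$, since neighboring product distributions have total variation distance at most $1/2$ by Pinsker's inequality.

The constructions here and in Section V share some notation. Put $n=\lfloor L\rfloor$. Fix a smooth density $\kappa$, compactly supported in $(0,1)^k$ and equal to $1$ on $[1/4,3/4]^k$. Fix also a smooth function $0\le b\le1$, compactly supported in $(0,1)^k$ and equal to $1$ on $[1/4,3/4]^k$.

For an integer $T\ge1$, divide $[1/4,3/4]^k$ into $T^k$ equal cubes, and let $b_p$ be the copy of $b$ scaled to the $p$th cube. Then $\int b_p\le T^{-k}$, and the sets $\{b_p=1\}$ have total volume at least $4^{-k}$.

*Proof of Theorem 2:* Let $d=1/8$, and let $X$ equal $0$ or $de_1$ with equal probability. We put noise mass on either the even or the odd sites of a long chain. The choice determines the correct reproduction in the middle of the chain, but it affects the density of $Y$ only near the ends.

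*The noise.* Define on the integers

$$\tau(a)=\Bigl(\min\Bigl\{1,\frac an,\frac{4n+1-a}n\Bigr\}\Bigr)^+,$$

and let

$$\mathcal R=\{0,\dots,n-1\}\cup\{3n+2,\dots,4n+1\},\qquad\mathcal C=\{4n+3,4n+5,\dots,6n+1\}.$$

Represent the point $d((a,v)+u)$ by the coordinates $a\in\mathbb Z$, $v\in\{0,\dots,n-1\}^{k-1}$, and $u\in(0,1)^k$. For signs $\sigma_{v,p}$, give $\nu$ the following density in these coordinates:

$$f_\sigma(a,v,u)=n^{-k}\Bigl[\bigl(\eta1_{\mathcal R}(a)+\theta1_{\mathcal C}(a)\bigr)\kappa(u)+\delta\,\tau(a)\sum_p\bigl(1+(-1)^a\sigma_{v,p}\bigr)b_p(u)\Bigr].$$

Here $\eta=1/400$, $\delta=T^{-\beta}/800$, and $T=\lceil(m/n^{k+1})^{1/(2\beta+k)}\rceil$.

The reflection $a\mapsto4n+1-a$ preserves $\tau$ and reverses parity, so $\sum_a(-1)^a\tau(a)=0$. The value of $\theta$ that makes the total mass one is therefore independent of $\sigma$. It satisfies $\theta\ge1-2\eta-4\delta\ge0.99$. The support lies in $[0,L]^k$. Applying (4) separately to the two terms shows that all these noises belong to $\mathcal H(\beta,A_0,L)$.

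*The observations.* The density of $Y$ is $\frac12\bigl(f_\sigma(a,v,u)+f_\sigma(a-1,v,u)\bigr)$. Reversing $\sigma_{v,p}$ changes it by

$$n^{-k}\delta\,|\tau(a)-\tau(a-1)|\,b_p(u)$$

in absolute value. This equals $n^{-k-1}\delta b_p(u)$ for $1\le a\le n$ and for $3n+2\le a\le4n+1$, and is zero otherwise. For these $2n$ values, either $a$ or $a-1$ lies in $\mathcal R$. The density of $Y$ is thus at least $n^{-k}\eta/2$ wherever it changes. Consequently,

$$\chi^2\le\frac{4\delta^2}{\eta\,n^{k+1}T^k}\le\frac1{2m}.\tag{12}$$

The clean sample has the same distribution for every $\sigma$.

*The distortion.* Let $Z_{v,p}$ consist of the points with the given $v$, with $n+1\le a\le3n+1$, and with $b_p(u)>0$. Let $Z$ be the union of these disjoint sets. On $Z_{v,p}$ the density of $Y$ is $n^{-k}\delta b_p(u)$ for every $\sigma$. In particular, $\boldsymbol P\{Y\in Z\}\ge2\cdot4^{-k}\delta$.

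On $Z_{v,p}$ the source is a function $x_\sigma(Y)$ of the observation. It equals $0$ if $(-1)^a\sigma_{v,p}=1$, and $de_1$ otherwise. For a quantizer $Q$, put

$$E_\sigma=\{y\in Z:\|Q(y)-x_\sigma(y)\|\ge d/2\}.$$

We claim that

$$r(Q)\ge\frac{d^2}{50}\,\boldsymbol P\{Y\in E_\sigma\}.\tag{13}$$

Whether the noise site lies in $\mathcal C$ can be read from $Y$, and if it does, $Y$ determines $X$. Hence $D_N^*\le(1-\theta)d^2\le d^2/100$.

Suppose one of the two source values has no codevector of $Q$ within distance $d/4$. Then $D(Q)\ge d^2/32$, and (13) follows. Otherwise, choose such a codevector for each source value, and redefine $Q(y)$ on $E_\sigma$ to be the one chosen for $x_\sigma(y)$. This adds no codevectors and lowers the distortion by at least $(3d^2/16)\boldsymbol P\{Y\in E_\sigma\}$. So (13) holds in both cases.

Every point is at distance at least $d/2$ from one of $0$ and $de_1$. The losses $\boldsymbol P\{Y\in E_\sigma\cap Z_{v,p}\}$ therefore satisfy the hypothesis of (11), with $\pi_{v,p}=\boldsymbol P\{Y\in Z_{v,p}\}$. By (11)–(13), $\Delta_m^u\ge c\delta$. The theorem follows since $n\ge L/2$ and $T\le2(m/n^{k+1})^{1/(2\beta+k)}$. □

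## V. Empirical Design from Paired Samples

We now determine how much is gained by knowing which clean vector produced each noisy one.

*Theorem 3:* Let $m\ge L^k$ and $A\ge A_0(k,\beta,N)$. Up to factors depending only on $k,\beta,A,N$,

$$\Delta_m^p\asymp\begin{cases}m^{-1/2}+(L^k/m)^{2\beta/(3\beta+2k)},&2\le N<\infty,\\[2pt](L^k/m)^{\beta/(\beta+k)},&N=\infty.\end{cases}$$

Thus pairing strictly improves the exponent for every $\beta$ and $k$. For fixed $L$ and finite $N$, it restores the rate $m^{-1/2}$ of clean-source design exactly when $\beta\ge2k$.

For finite $N$, let $Q^\circ(y)$ be the codevector of $Q$ nearest to $M(y)$, with ties broken by index. For $N=\infty$, let $Q^\circ=M$. The next lemma is a quantitative relative of the fact that the cell boundaries of an optimal quantizer carry no mass [21].

*Lemma 2:* For finite $N$, every $S$-valued $N$-level quantizer satisfies

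$$\boldsymbol E\|Q(Y)-Q^\circ(Y)\|^2\le4k\sqrt{r(Q)}.$$

*Proof:* Let $Q'$ be any measurable map that equals $Q(y)$ or $Q^\circ(y)$ at each $y$. It has at most $N$ values, and $r(Q')\le r(Q)$ by (1). Translating its whole codebook by $v=\boldsymbol E[X-Q'(Y)]$ lowers its distortion by $\|v\|^2$. Hence $\|\boldsymbol EQ'(Y)-\boldsymbol EX\|\le\sqrt{r(Q)}$.

Apply this to the map that always chooses the larger $j$th coordinate, and to the map that always chooses the smaller. Subtraction gives $\boldsymbol E|Q_j(Y)-Q_j^\circ(Y)|\le2\sqrt{r(Q)}$. Now use $|Q_j-Q_j^\circ|\le2$ and sum over $j$. □

*Proof of Theorem 3:* Constants in this proof may depend on $k,\beta,A,N$.

*Upper bound.* Let $f$ be $g$ or a component of $G$. Its Fourier transform is bounded in modulus by $|\zeta|$. The rescaled function $L^kf(L\,\cdot)$ is therefore supported in $[-2,2]^k$ and has $H^\beta$ norm at most $AL^\beta$. This rescaling preserves $L_1$ distances.

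The $H^\beta$ ball of radius $R$ on a fixed cube has an $\epsilon$-net in $L_1$ of log-cardinality at most $C(R/\epsilon)^{k/\beta}$ [23]. Take such a net for the attainable pairs $(g,G)$, with its centers chosen among them, and take an optimal quantizer for each center. By (3), for $0<\epsilon\le1$ we obtain a fixed family $\mathcal Q$ of $S$-valued quantizers such that

$$\log|\mathcal Q|\le CL^k\epsilon^{-k/\beta},\qquad\min_{Q\in\mathcal Q}r(Q)\le\epsilon\tag{14}$$

for every admissible source and noise.

Put $d_Q(x,y)=\|x-Q(y)\|^2$. Let $P$ and $P_m$ denote expectation under the true and empirical distributions of a pair. Choose $\hat Q\in\mathcal Q$ to minimize $P_md_Q$.

First let $N$ be finite. We have $0\le d_Q\le4$ and $|d_Q-d_{Q^\circ}|\le4\|Q-Q^\circ\|$. By Lemma 2, the variance of $d_Q-d_{Q^\circ}$ is at most $64k\sqrt{r(Q)}$. Set $u=(\log|\mathcal Q|+s)/m$. Bernstein's inequality and the union bound show that, with probability at least $1-2e^{-s}$, all $Q\in\mathcal Q$ satisfy

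$$|(P_m-P)(d_Q-d_{Q^\circ})|\le C\bigl(r(Q)^{1/4}\sqrt u+u\bigr)\le\tfrac12r(Q)+C'(u^{2/3}+u).\tag{15}$$

The second step is Young's inequality.

Let $\Omega=\max_{Q\in\mathcal Q}|(P_m-P)d_{Q^\circ}|$. In terms of $(x,M(y))\in\mathbb R^{2k}$, each event $\{d_{Q^\circ}>t\}$ is a union of at most $N$ sets. Each set is the product of the exterior of a ball and an intersection of at most $N-1$ half-spaces. These events belong to a class whose VC dimension is bounded in terms of $k$ and $N$.

A class of VC dimension $v$ has expected uniform deviation at most $C\sqrt{v/m}$ [24]. Integrating over $0\le t\le4$ gives $\boldsymbol E\Omega\le C/\sqrt m$.

Compare $\hat Q$ with the best member of $\mathcal Q$. On the event (15),

$$r(\hat Q)\le3\epsilon+4C'(u^{2/3}+u)+4\Omega.$$

Integrating the tail in $s$ and using (14), we get

$$\boldsymbol E\,r(\hat Q)\le C\bigl(\epsilon+u_0^{2/3}+u_0+m^{-1/2}\bigr),\qquad u_0=L^k\epsilon^{-k/\beta}/m.$$

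The choice $\epsilon=(L^k/m)^{2\beta/(3\beta+2k)}$ makes $u_0=\epsilon^{3/2}$ and proves the upper bound.

For $N=\infty$, the variance is at most $16r(Q)$ by (1), so the right side of (15) becomes $r(Q)/2+Cu$. The term $d_{Q^\circ}=d_M$ is common to all $Q$ and cancels. Hence $\boldsymbol E\,r(\hat Q)\le C(\epsilon+u_0)$, and we take $\epsilon=(L^k/m)^{\beta/(\beta+k)}$.

*Lower bound for finite $N$: the second term.* Put $d=1/(4N)$. Let $X$ be uniform on the $N$ points $dse_1$ with $s\in\{0\}\cup\{1,3,\dots,2N-3\}$. Represent the point $v+d(ae_1+u)$ by $v\in\{0,\dots,n-1\}^k$, $a\in\{0,\dots,4N-1\}$, and $u\in(0,1)^k$. Give the noise the density

$$f_\sigma(a,v,u)=n^{-k}\begin{cases}\delta\bigl(\kappa(u)-\alpha\sum_p\sigma_{v,p}b_p(u)\bigr),&a=0,\\ \delta\bigl(\kappa(u)+\alpha\sum_p\sigma_{v,p}b_p(u)\bigr),&a=1,\\(1-2\delta)\kappa(u),&a=2N,\end{cases}\tag{16}$$

and zero for other $a$. Take

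$$\alpha=\tfrac12T^{-\beta/2},\qquad\delta=\alpha/32,\qquad T=\lceil(m/n^k)^{2/(3\beta+2k)}\rceil.$$

Since $\alpha\delta T^\beta\le1$, (4) shows that these noises are admissible. Observing a pair is equivalent to observing $(X,\nu)$. Reversing one sign therefore gives

$$\chi^2\le16\alpha^2\delta\,(nT)^{-k}\le1/(2m).\tag{17}$$

The observation determines $X$ except on the set $Z_0$ where its coordinate $a$ equals $1$. This set has probability $q=2\delta/N=\alpha/(16N)$, and on it $M$ lies between $0$ and $de_1$.

Let $Z_{v,p}$ be the part of $Z_0$ with the given $v$ and with $b_p(u)=1$, and let $Z$ be the union of these parts. The density of $Y$ on $Z$ does not depend on $\sigma$, and $\boldsymbol P\{Y\in Z\}\ge4^{-k}q$. On $Z_{v,p}$,

$$M(y)=\tfrac d2(1-\alpha\sigma_{v,p})e_1.$$

Let $x_\sigma(y)$ be the nearer of $0$ and $de_1$ to $M(y)$, and define $E_\sigma$ as in Section IV. We claim that every $N$-level quantizer satisfies

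$$r(Q)\ge\tfrac14\alpha d^2\,\boldsymbol P\{Y\in E_\sigma\}.\tag{18}$$

Let $\xi$ be the largest distance from a source point to the codebook of $Q$. Using (1), compare $Q$ with the optimally encoded quantizer whose codevectors are the source points. Outside $Z_0$, the cost of $Q$ is higher by at least $\xi^2/(2N)$.

On $Z_0$, it is lower by at most $\xi d$ at each point. For $\xi\ge d/4$, this holds because the comparison quantizer has cost at most $d^2/4$. For $\xi<d/4$, the codevectors are matched one-to-one with the source points within distance $\xi$, and it follows from the triangle inequality. Therefore

$$r(Q)\ge\frac{\xi^2}{2N}-q\xi d.$$

If $\xi\ge\alpha d/4$, this is at least $\xi^2/(4N)\ge\alpha d^2q/4$, which proves (18).

If $\xi<\alpha d/4$, consider $y\in Z$. The codevector matched with $x_\sigma(y)$ is within $d/2-\alpha d/4$ of $M(y)$, while every other codevector is at distance at least $d/2+\alpha d/4$. On $E_\sigma$ the quantizer uses one of the others. Re-encoding there gains at least $\alpha d^2/2$ at each point, which again proves (18).

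Applying (11) as in Section IV gives $\Delta_m^p\ge c\alpha q\ge c'(L^k/m)^{2\beta/(3\beta+2k)}$.

*Lower bound for finite $N$: the first term.* This step adapts the noiseless arguments of [3], [4]. Take $\delta=0$ in (16). Let the source be supported on the $N+1$ points $dse_1$ with $s\in\{0,1\}\cup\{2,4,\dots,2N-2\}$. Then $Y$ determines $X$.

Give each point mass $p_0=1/(N+1)$, except that $s=0$ and $s=2$ receive $p_0(1+\sigma\epsilon)$ and $p_0(1-\sigma\epsilon)$. Here $\sigma=\pm1$ and $\epsilon=1/(4\sqrt m)$. The two distributions satisfy $\chi^2\le16p_0\epsilon^2\le1/(2m)$.

Merging $s=1$ with its lighter neighbor shows that $D_N^*\le d^2p_0(1-\epsilon)/(2-\epsilon)$. On the other hand, for every codebook some two source points share a nearest codevector. If they are adjacent points among $s=0,1,2$, then for one value of $\sigma$ the distortion is at least $d^2p_0(1+\epsilon)/(2+\epsilon)$. Any other two points are at distance at least $2d$ and cost at least $2d^2p_0(1-\epsilon)$, which is larger.

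The two excess distortions thus sum to at least $d^2p_0\epsilon/2$. Inequality (11), with a single sign, gives $\Delta_m^p\ge c/\sqrt m$.

*Lower bound for $N=\infty$.* Use the construction (16) with $N=2$ and its two-point source, but take $\alpha=1/2$, $\delta=T^{-\beta}/64$, and $T=\lceil(m/n^k)^{1/(\beta+k)}\rceil$. Admissibility and (17) still hold. On $E_\sigma$ we have $\|Q-M\|\ge d/4$, so (1) gives $r(Q)\ge(d^2/16)\boldsymbol P\{Y\in E_\sigma\}$. By (11), $\Delta_m^p\ge c\delta\ge c'(L^k/m)^{\beta/(\beta+k)}$. □

## VI. Conclusion

Separate clean and noisy training sets can replace knowledge of the noise in quantizer design. For smooth bounded noise, the number of unpaired vectors needed for a small excess distortion $\epsilon$ has exact order $L^{k+1}\epsilon^{-2-k/\beta}$ in the worst case over bounded sources. This is possible because squared error depends only on the first conditional moment, which involves the source characteristic function through its logarithmic derivative. Matched pairs improve the exponent of $\epsilon$ and save a factor of $L$.

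The design of Section III uses the parameters $\beta$ and $L$, and for finite $N$ its last step is a global codebook search. We have not addressed adaptation to these parameters, computational cost, or the dependence of the constants on $k$. The best power of the logarithm in Corollary 2 also remains open, as does the rate for noise with polynomial tails.

## Appendix: Proof of Lemma 1

We use a classical lemma of Landau [25, Sec. 3.9, Lemma α]. Suppose $f$ is analytic on $|z-z_0|\le R_0$ and satisfies $|f(z)/f(z_0)|<e^H$ there, with $H>1$. Then

$$\Bigl|\frac{f'(z)}{f(z)}-\sum_l\frac1{z-z_l}\Bigr|\le\frac{CH}{R_0},\qquad|z-z_0|\le R_0/4,$$

where $C$ is absolute and the $z_l$ are the zeros in $|z-z_0|\le R_0/2$, counted with multiplicity. By Jensen's formula there are at most $H/\log2$ such zeros.

Choose $|z_0|\le1$ with $|f(z_0)|\ge e^{-R}$. The hypotheses hold with $R_0=12$ and $H=14+R$. For $|s|\le1$, the disc defining $a(s)$ lies in $|z-z_0|\le3$.

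The average of $1/|z-z_l|$ over this disc is always at most $2/\rho$. If $|s-z_l|>2\rho$, it is also at most $1/(|s-z_l|-\rho)$. In both cases it is at most $6/(\rho+|s-\Re z_l|)$. Hence

$$a(s)\le CH+\sum_l\frac6{\rho+|s-\Re z_l|}.$$

Each summand has $L_2(\mathbb R)$ norm $\sqrt{72/\rho}$. By Minkowski's inequality,

$$\Bigl(\int_{-1}^1a(s)^2ds\Bigr)^{1/2}\le\sqrt2\,CH+\frac H{\log2}\sqrt{\frac{72}\rho}\le\frac{C'(1+R)}{\sqrt\rho}.\qquad\square$$
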